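# Comparing brain networks through their averages: the optimal rate depends on the significance level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groups of brain networks are often compared through their average networks, as in the network ANOVA of Fraiman and Fraiman. We ask how far any test of this kind can be improved. We consider a fixed number of groups of binary networks with $N$ possible links, the smallest group having $K$ subjects. A test must have level $\alpha$ under arbitrary dependence between links. It must have power $\beta$ against populations with independent links whose mean networks are at edit distance at least $N\delta$. We define universal constants $1=\gamma_0>\gamma_1=1/2\ge\gamma_2\ge\cdots$ and prove that, for $\gamma_J<\alpha/\beta<\gamma_{J-1}$ and large $N$ and $K$, the smallest detectable $\delta$ has order
$$K^{-1/2}N^{-1/(4J)}+K^{-1}.$$
Infinitely many of these intervals are nonempty, so the optimal exponent is a step function of the level with infinitely many steps. At level $0.05$ and power $0.8$, no test based on the averages improves on the order $K^{-1/2}N^{-1/60}$. Averaging each half of every group separately gives $K^{-1/2}N^{-1/4}+K^{-1}$ at every fixed level and power.

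**Keywords:** Brain networks, ANOVA test, dependent links, minimax lower bounds, Hermite polynomials.

## 1. Introduction

A neuroimaging study typically produces one network per subject and summarizes each group by its average network. Fraiman and Fraiman [1] proposed a nonparametric ANOVA test for the equality of the mean networks. For binary networks, the average determines the variability, so their statistic sees the data only through the group averages. The same is true of their subnetwork statistics and of the link-by-link test they use for comparison. However, links in the same brain are dependent, and averaging discards most of the information about this dependence. In this paper we study the cost of that loss.

For independent links the problem is well understood [2–4]. The averages are then sufficient statistics, and the smallest detectable edit distance per link has order $K^{-1/2}N^{-1/4}$ [3]. A fixed level and a fixed power affect only the constant. When the individual observations are available, dependence can be handled by estimating the variance of the test statistic [5].

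The closest work on dependence in summary data comes from large-scale testing. Efron [6] showed that correlation can widen a histogram of null $z$-scores. Schwartzman [7] and Azriel and Schwartzman [8] described this distortion by a Hermite expansion. Schwartzman, and later Sun and Stephens [9], argued from the expansion that correlation can often be told apart from signal. Our construction starts from the same expansion and gives the minimax rate at which the two can be separated. To our knowledge, neither this rate nor the dependence of its exponent on the level was known.

The paper has three further sections. Section 2 sets up the problem and states the results. Section 3 describes an example at the usual level and power, and applies the bound to the procedures of [1]. Section 4 discusses the consequences and what remains open. All proofs are in the Appendix.

## 2. Network Theory Framework

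A network on $n$ labelled nodes is a vector $A\in\{0,1\}^N$, with one coordinate for each of the $N=n(n-1)/2$ possible links. The edit distance between two networks, binary or weighted, is
$$d(A,A')=\sum_e|A_e-A'_e|.$$

We observe $m\ge2$ independent samples. Sample $i$ consists of $n_i$ i.i.d. networks with mean network $p_i\in[0,1]^N$, and its average network is $M_i$. Let $K=\min_i n_i$. As in [1], the null hypothesis is
$$\mathrm H_0:\ p_1=\dots=p_m,$$
with no restriction on the joint law of the links.

**Definition 1.** Fix $0<\alpha<\beta<1$.

(a) A test, possibly randomized, is *average-based* if it depends on the data only through $M_1,\dots,M_m$.

(b) It is *valid* if it rejects with probability at most $\alpha$ whenever $\mathrm H_0$ holds.

(c) It *detects* $\delta$ if it rejects with probability at least $\beta$ whenever the links are independent in every group and $\max_{i,i'}d(p_i,p_{i'})\ge N\delta$.

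We write $\delta^*$ for the infimum of the values $\delta>0$ detected by some valid average-based test.

Power is required only for independent links, the setting of the simulations in [1]. Requiring it on a larger class would preserve our lower bounds.

The answer involves a sequence of Gaussian constants. Let $H_r$ be the monic Hermite polynomials for the standard normal law. For a centred Gaussian variable $Z$ of variance $s^2$, the Wick power is $Z^{\diamond r}=s^rH_r(Z/s)$, extended by continuity to $s=0$.

**Definition 2.** Let $\gamma_0=1$ and, for $J\ge1$,
$$\gamma_J=\sup\ \mathbb P(F_1>0,\dots,F_J>0),\qquad F_j=\sum_\ell\langle v_{j\ell},g\rangle^{\diamond 2j}.$$
Here $g$ is standard Gaussian in $\mathbb R^D$, and the supremum is over all $D$ and all finite families of vectors $v_{j\ell}\in\mathbb R^D$.

### 2.1. Detecting network differences from averages

**Detection.** Let $X_{ie}=n_iM_i(e)$, and let $(x)_a=x(x-1)\cdots(x-a+1)$. Write $\operatorname{avg}_\ell$ for the average over the triples $\ell=(e,i,i')$ with $i<i'$. The statistic
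$$Q_r=\operatorname{avg}_\ell\sum_{a=0}^r(-1)^{r-a}\binom ra\frac{(X_{ie})_a}{(n_i)_a}\,\frac{(X_{i'e})_{r-a}}{(n_{i'})_{r-a}}$$
is average-based and unbiased for $\operatorname{avg}_\ell(p_{ie}-p_{i'e})^r$. Split-sample estimates of the same powers are used in [3].

A real difference makes all the even powers positive. Our test therefore rejects, with a fixed probability slightly above $\beta$, when
$$Q_{2j}\ge t_{2j}:=\delta^{2j}/m^2\qquad\text{for every }j=1,\dots,J.\tag{2.1}$$
Under $\mathrm H_0$, dependence can produce this event with probability at most about $\gamma_J$. Increasing $J$ lowers that risk, but higher powers are harder to estimate. Our main theorem shows that no average-based test can avoid this trade-off.

**Theorem 1.** *Fix $m\ge2$, $0<\alpha<\beta<1$ and $J\ge1$, and let $\varepsilon_J=K^{-1/2}N^{-1/(4J)}$. There are constants $c,C>0$, depending only on $m,\alpha,\beta,J$, with the following properties.*

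*i) If $\alpha/\beta<\gamma_{J-1}$ and $N,K\ge C$, then $\delta^*\ge c(\varepsilon_J+K^{-1})$.*

*ii) If $\alpha/\beta>\gamma_J$, then $\delta^*\le C(\varepsilon_J+K^{-1})$, and the test (2.1) attains this bound.*

*iii) Under the conditions of i), for two groups of equal size, the bound $\delta^*\ge c\,\varepsilon_J$ holds even if validity is required only when the two groups have the same law.*

No relation between $N$ and $K$ is assumed. The bounds match whenever $\gamma_J<\alpha/\beta<\gamma_{J-1}$. The next theorem describes these intervals.

**Theorem 2.** *The nonincreasing sequence $(\gamma_J)$ satisfies:*

*i) $\gamma_1=1/2$.*

*ii) $\gamma_J>1/(5\sqrt J)$ for every $J\ge1$, and $\gamma_{14}>1/16$.*

*iii) For every $J$ there is $J'>J$ with $\gamma_{J'}<\gamma_J$.*

Thus the exponent $1/4$ of the independent-link theory is attained when $\alpha/\beta>1/2$ and is lost when $\alpha/\beta<1/2$. As $\alpha/\beta$ decreases, the optimal exponent passes through infinitely many values $1/(4J)$ and tends to zero.

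**Two averages per group.** A slightly richer summary removes the loss.

**Theorem 3.** *Fix $m\ge2$ and $0<\alpha<\beta<1$. Split each sample into two parts of size $\lfloor n_i/2\rfloor$. There is a valid test, depending only on the $2m$ averages of these parts, that detects $C(K^{-1/2}N^{-1/4}+K^{-1})$, where $C=C(m,\alpha,\beta)$.*

## 3. Examples and Applications

***Example 1.*** Take $\alpha=0.05$ and $\beta=0.8$, so that $\alpha/\beta=1/16$. By Theorems 1 and 2, for large $N$ and $K$,
$$\delta^*\ge c\,K^{-1/2}N^{-1/60}.\tag{3.1}$$

The null populations behind this bound are mixtures of just four independent-link models. Each subject carries two unobserved traits $U\in\{-1,1\}^2$, uniformly distributed in both of two equal groups. Given $U$, the links are independent, and link $e$ is present with probability
$$\tfrac12\bigl(1+\theta K^{-1/2}B_e+\theta\langle V_e,U\rangle\bigr),\qquad\theta=cN^{-1/60}.$$
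The coefficients $B_e$ and $V_e$ are bounded and common to both groups. The correlation between two distinct links is only $O(N^{-1/30})$.

By chance, the traits are slightly unbalanced between the samples. This gives the differences between the groups a sequence of apparent moments, which need not be the moments of any probability law. We choose the $V_e$ on fourteen widely separated scales. With probability greater than $1/16$, the first 29 apparent moments are then exactly those of a probability law. On that event, the averages are close in total variation to averages from populations that really differ and have independent links. A test with power $0.8$ against those populations would have level greater than $0.8/16=0.05$.

### 3.1. The network ANOVA test

The statistic $T$ of [1] compares two mean distances to $M_i$, one from sample $i$ and one from the pooled sample. If $\bar M$ is the pooled average, these are
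$$2\sum_eM_i(e)\bigl(1-M_i(e)\bigr)\qquad\text{and}\qquad\sum_e\bigl(M_i(e)+\bar M(e)-2M_i(e)\bar M(e)\bigr).$$
The normalizing constant of $T$ is computed in [1, A1.3] from the link probabilities, treating the links as independent. When those probabilities are estimated from the averages, $T$ is average-based.

Hence (3.1) applies to every valid recalibration or reweighting of $T$ that uses only the averages. It also applies to every such combination with link-by-link tests. It does not apply to procedures that resample individual networks, such as the bootstrap in the data analysis of [1].

## 4. Discussion

### 4.1. Identification

Suppose a rule reports a differing subnetwork with probability at most $\alpha$ under $\mathrm H_0$, and with probability at least $\beta$ under the alternatives. Then it defines a test. If it uses only the averages, Theorem 1 i) applies to it. This covers the minimization of $T$ over subnetworks in [1], with any average-based stopping rule.

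### 4.2. Sample size

At level $0.05$ and power $0.8$, one average per group requires $K\ge c\,\delta^{-2}N^{-1/30}$ for large $N$ and $K$. With two averages per group and $\delta\le N^{-1/2}$, it suffices to have $K\ge C\delta^{-2}N^{-1/2}$. The ratio is at least of order $n^{14/15}$, almost the number of nodes.

These statements concern orders of magnitude, and our constants are not suitable for planning a study. We also leave open the boundary cases $\alpha/\beta=\gamma_J$, the values of $\gamma_J$ for $J\ge2$, and whether $\gamma_J\to0$. In particular, the true exponent in (3.1) may be smaller than $1/60$. If the limit of $\gamma_J$ is positive, Theorem 1 i) rules out any polynomial gain in $N$ when $\alpha/\beta$ lies below it.

### 4.3. Confounding variables

Variables such as hours of sleep are associated with functional networks [1]. In Example 1 such variables have the same distribution in both populations, and their effect on each link tends to zero. Chance imbalance alone is enough to change the exponent. A study that can release only averages can avoid this loss by releasing two for each group.

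## Appendix

### Notation

Unless indicated otherwise, constants depend only on $m,\alpha,\beta,J$ and on objects fixed in terms of them. For a finite vector $x$, let $S_a(x)$ be the average of $\prod_{u\in I}x_u$ over the index sets $I$ of size $a$. For centred jointly Gaussian $Z,Z'$,
$$\sum_r\frac{t^r}{r!}Z^{\diamond r}=e^{tZ-t^2\mathbb EZ^2/2},\qquad\mathbb E\,Z^{\diamond r}Z'^{\diamond s}=\mathbf 1_{r=s}\,r!\,(\mathbb EZZ')^r.\tag{A.1}$$

We use the following published inequalities.

- *Carbery–Wright* [10]. A nonzero polynomial $P$ of degree at most $r$ in a Gaussian vector satisfies $\mathbb P(|P|\le\eta\|P\|_{L^2})\le Cr\eta^{1/r}$, with $C$ absolute.
- *Hypercontractivity* [11]. Such a polynomial satisfies $\|P\|_{L^4}\le3^{r/2}\|P\|_{L^2}$.
- *Finner* [12]. On a product probability space, let each $f_v$ depend on a specified set of coordinates. If every coordinate belongs to exactly $r$ of these sets, then $\mathbb E\prod_v|f_v|\le\prod_v\|f_v\|_{L^r}$.

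### A1- Proof of Theorem 1

#### A1.1- Proof of i) and iii): the lower bound

We use moment matching, in the tradition of [13]. Here the matched moments are random, and matching is possible only on an event.

Put $k=J-1$, fix $\gamma\in(\alpha/\beta,\gamma_k)$, and number the groups so that $n_1=K$. We perturb the first $q$ groups, where $q=1$ for i) and $q=2$ for iii). In any other group, the links are always independent with probability $1/2$.

**Step 1: apparent moments.** For a finitely supported random vector $V\in\mathbb R^D$ and a point $g\in\mathbb R^D$, define $w_r(g)$ by
$$\sum_rw_r(g)\frac{t^r}{r!}=\mathbb E_V\exp\bigl(t\langle V,g\rangle-t^2|V|^2/2\bigr).$$
We claim that $V$ can be chosen so that the matrix $(w_{a+b}(g))_{0\le a,b\le k}$ is positive definite with probability greater than $\gamma$, for standard Gaussian $g$.

For $k=0$, take $V=0$. Otherwise, choose $F_1,\dots,F_k$ as in Definition 2, all positive with probability greater than $\gamma$. For small $\epsilon>0$, give mass $\epsilon^{j^2}/2$ to each point $\pm\epsilon^{-j}v_{j\ell}$, and put the remaining mass at $0$. Then $w_0=1$, the odd $w_r$ vanish, and for fixed $g$ and $1\le i\le k$,
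$$w_{2i}(g)=\sum_{j=1}^k\epsilon^{(j-i)^2-i^2}\sum_\ell\langle v_{j\ell},g\rangle^{\diamond2i}=\epsilon^{-i^2}\bigl(F_i(g)+O(\epsilon)\bigr).$$
Multiply row $a$ and column $a$ by $\epsilon^{a^2/2}$, for each $a$. Entry $(a,b)$ becomes $O(\epsilon^{(a-b)^2/4})$, and the matrix converges to $\operatorname{diag}(1,F_1,\dots,F_k)$. Fatou's lemma proves the claim for small $\epsilon$. Fix this $V$.

**Step 2: representing measures.** Let $\mathcal M_q$ be the convex set of vectors $(\int\mu^\nu d\pi)_{1\le|\nu|\le2k+1}$, where $\pi$ is a compactly supported probability measure on $\mathbb R^q$ and $\nu$ is a multi-index.

When the matrix in Step 1 is positive definite, Gaussian quadrature gives a probability measure with $k+1$ atoms and moments $w_1,\dots,w_{2k+1}$. Positive definiteness is an open condition, so this moment vector lies in $\operatorname{int}\mathcal M_1$.

Let $B$ be uniform on $[-b,b]$ and independent of $V$. For independent standard Gaussian vectors $g_1,\dots,g_q$, define $W^\infty$ by
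$$\sum_\nu W^\infty_\nu\frac{t^\nu}{\nu!}=\mathbb E_{B,V}\exp\sum_{i=1}^q\Bigl(t_i\bigl(B+\langle V,g_i\rangle\bigr)-\tfrac12t_i^2|V|^2\Bigr).\tag{A.2}$$
We identify such a sequence with its coordinates $1\le|\nu|\le2k+1$. We claim that, for a suitable $b$,
$$\mathbb P(W^\infty\in\operatorname{int}\mathcal M_q)>\gamma.\tag{A.3}$$
For $q=1$, take $b=0$.

For $q=2$, substitute $t_1=x/\sqrt2+y/(2b)$ and $t_2=-x/\sqrt2+y/(2b)$. This corresponds to an invertible linear change of $\mu$, which preserves $\operatorname{int}\mathcal M_2$. As $b\to\infty$, the coefficient of $x^ry^s/(r!s!)$ tends to $w_r(g)\int_{-1}^1z^s\,dz/2$, where $g=(g_1-g_2)/\sqrt2$.

On the event of Step 1, $w(g)$ is an interior point, so it has a representing measure with a uniform component. The limiting coefficients are therefore the moments of a product measure whose support has nonempty interior. They form an interior point of $\mathcal M_2$, because a supporting hyperplane would give a nonzero nonnegative polynomial with integral zero. Fatou's lemma now gives (A.3) for large $b$.

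Let $\mu_*$ be the first basis vector of $\mathbb R^q$. Consider the probability measures on $[-R,R]^q$ with mass at least $1/R$ at each of $0$ and $\mu_*$, and let $O_R$ be the interior of their set of moment vectors.

The sets $O_R$ increase to $\operatorname{int}\mathcal M_q$. Indeed, an interior point is a proper convex combination of the moment vector of the uniform law on $\{0,\mu_*\}$ and another interior point. The latter lies in the interior of a simplex with vertices in $\mathcal M_q$. We can therefore fix $R$ with
$$\mathbb P\bigl(W^\infty\in O_R,\ \max_i|g_i|<R\bigr)>\gamma.\tag{A.4}$$

**Step 3: the null populations.** Draw i.i.d. copies $(B_e,V_e)$ of $(B,V)$, one for each link. Give subject $u$ of group $i\le q$ an independent uniform vector $U_{iu}\in\{-1,1\}^D$. Given these variables, include the links independently with probabilities
$$\tfrac12\bigl(1+\theta K^{-1/2}B_e+\theta\langle V_e,U_{iu}\rangle\bigr),$$
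where $\theta>0$ is small. For each fixed value of $(B_e,V_e)_e$, the subjects of each group are i.i.d. and $\mathrm H_0$ holds. When $q=2$, the two groups have the same law. So a valid test rejects with probability at most $\alpha$ in this experiment.

Now condition on $U=(U_{iu})$ instead. The links become i.i.d. Code the observations of one link by $x\in\{-1,1\}^{qK}$. Its density with respect to the uniform law is
$$\mathbb E_{B,V}\prod_{i,u}(1+\theta f_{iu}x_{iu}),\qquad f_{iu}=K^{-1/2}B+\langle V,U_{iu}\rangle.$$
Permute the observations at random within each group, independently for each link. This leaves the average networks unchanged. Call the new density $h_0$. Its coefficient on a monomial containing $\nu_i$ variables of group $i$ is $(\theta/\sqrt K)^{|\nu|}W_\nu(U)$, where
$$W_\nu(U)=\mathbb E_{B,V}\prod_{i\le q}K^{\nu_i/2}S_{\nu_i}(f_i),\qquad f_i=(f_{iu})_u.$$

Put $\hat g_i=K^{-1/2}\sum_uU_{iu}$. The first power sum of $f_i/\sqrt K$ equals $B+\langle V,\hat g_i\rangle$. As $K\to\infty$, the second tends to $|V|^2$ in probability and the higher ones tend to zero, uniformly in $(B,V)$. By Newton's identities and the central limit theorem, $(W(U),\hat g_1,\dots,\hat g_q)$ converges in law to $(W^\infty,g_1,\dots,g_q)$.

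The event in (A.4) is open. Hence, for all $K\ge C$, the event
$$\mathcal G=\{W(U)\in O_R,\ \max_i|\hat g_i|<R\}$$
has probability greater than $\gamma$. It depends on neither $N$ nor $\theta$.

On $\mathcal G$ we also control all orders. We have $|\sum_uf_{iu}|\le C\sqrt K$ and $\sum_uf_{iu}^2\le CK$. Since $|1+z|\le e^{\operatorname{Re}z+|z|^2/2}$, the polynomial $\prod_u(1+zf_{iu})$ has modulus at most $e^{Ca}$ on the circle $|z|=\sqrt{a/K}$, for $1\le a\le K$. Cauchy's estimate gives
$$\binom Ka|S_a(f_i)|\le e^{Ca}(K/a)^{a/2}\le e^{Ca}\binom Ka^{1/2}.$$
Consequently,
$$\prod_i\binom K{\nu_i}\,K^{-|\nu|}\,W_\nu(U)^2\le C^{|\nu|}.\tag{A.5}$$

**Step 4: the matching alternatives.** For $U\in\mathcal G$, choose a measure $\pi_U$ representing $W(U)$ as in the definition of $O_R$. Draw $\mu_e$ i.i.d. from $\pi_U$, and give group $i\le q$ independent links with probabilities
$$p_{ie}=\tfrac12\bigl(1+\theta K^{-1/2}\mu_{ei}\bigr).$$
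After averaging over the $\mu_e$, the links are i.i.d. with density
$$h_1(x)=\int\prod_{i,u}\bigl(1+\theta K^{-1/2}\mu_ix_{iu}\bigr)\,d\pi_U(\mu)\ \ge\ 1/R.$$
The inequality comes from the atom at $0$.

The coefficients of $h_0$ and $h_1$ agree up to degree $2k+1$. The moments of $\pi_U$ also satisfy (A.5), since its support lies in $[-R,R]^q$. By Parseval's identity, for small $\theta$,
$$\chi^2(h_0\,\|\,h_1)\le R\,\|h_0-h_1\|_{L^2}^2\le4R\sum_{r\ge2k+2}(r+1)(C\theta^2)^r\le C'\theta^{4J}.$$

Choose $\eta>0$ with $\gamma(\beta-2\eta)>\alpha$, and let $\theta=c_0N^{-1/(4J)}$. By Pinsker's inequality, the two laws of the average networks are within total variation distance $(C'N\theta^{4J})^{1/2}$. This is at most $\eta$ when $c_0$ is small.

For $N\ge C$, with probability at least $1-\eta$ we have $\mu_e=\mu_*$ for at least $N/(2R)$ links. In that case $d(p_1,p_2)\ge N\delta_0$, where
$$\delta_0=\frac{\theta}{4R\sqrt K}=\frac{c_0}{4R}\,\varepsilon_J.$$
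An average-based test that detects $\delta_0$ must therefore reject with probability at least $\beta-2\eta$ in the experiment of Step 3, given any $U\in\mathcal G$. Its overall rejection probability exceeds $\alpha$, so it is not valid. This proves iii) and the bound $\delta^*\ge c\,\varepsilon_J$ in i).

**Step 5: the term $1/K$.** Let $\delta=c/K\le1/2$. Give groups $2,\dots,m$ independent links with probability $1/2$. In group 1, with probability $1/(1+2\delta)$ a subject has independent links with probability $1/2+\delta$, and otherwise has the empty network. Then $\mathrm H_0$ holds.

A test that detects $\delta$ rejects with probability at least $(1+2\delta)^{-K}\beta\ge e^{-2c}\beta$. This exceeds $\alpha$ for small $c$. Thus $\delta^*\ge c/K$, which completes i). ∎

#### A1.2- A Gaussian approximation under $\mathrm H_0$

For $\ell=(e,i,i')$ and a subject $u$ with network $A_u$, define
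$$\xi_{u\ell}=\begin{cases}(A_{ue}-p_{ie})/n_i&\text{if $u$ is in group }i,\\-(A_{ue}-p_{i'e})/n_{i'}&\text{if $u$ is in group }i',\\0&\text{otherwise.}\end{cases}$$
The vectors $\xi_u$ are independent and centred, with entries bounded by $1/K$. For a set $I$ of at most $2J$ subjects, with $I_i$ its part in group $i$, put $c_I=\prod_in_i^{|I_i|}/(n_i)_{|I_i|}$. Then $c_I=1+O(1/K)$ for $K\ge2J$.

The ratio $(X_{ie})_a/(n_i)_a$ equals $S_a$ of the observations of link $e$ in group $i$. Also, $S_a(x+p\mathbf 1)=\sum_b\binom abp^{a-b}S_b(x)$. Writing $\Delta_\ell=p_{ie}-p_{i'e}$, we find that the summand of $Q_r$ with index $\ell$ is
$$Q_{r,\ell}=\sum_{s=0}^r\binom rs\Delta_\ell^{r-s}\,s!\sum_{|I|=s}c_I\prod_{u\in I}\xi_{u\ell}.\tag{A.6}$$
Under $\mathrm H_0$, only the term $s=r$ remains.

Let $\Sigma_u=\operatorname{Cov}(\xi_u)$, $\Sigma=\sum_u\Sigma_u$ and $Z\sim\mathcal N(0,\Sigma)$. For arrays, $\|\cdot\|_r$ denotes the $L^r$ norm under the uniform probability on the indices. For even $r$, put
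$$G_r=\operatorname{avg}_\ell Z_\ell^{\diamond r},\qquad\rho_r^2=\max(\|\Sigma\|_r,\delta^2).$$
By (A.1), $\mathbb EG_r=0$ and $\mathbb EG_r^2=r!\,\|\Sigma\|_r^r$.

**Lemma.** *Assume $\mathrm H_0$, $K\ge2J$ and $1/K\le\delta\le1$. Let $\Phi:\mathbb R^J\to\mathbb R$ be smooth, with derivatives of orders one to three bounded by $L$. Then*
$$\Bigl|\mathbb E\Phi\bigl((Q_r/\rho_r^r)_{r=2,4,\dots,2J}\bigr)-\mathbb E\Phi\bigl((G_r/\rho_r^r)_{r=2,4,\dots,2J}\bigr)\Bigr|\le CL\,(K\delta)^{-1/2}.$$

*Proof.* We use Lindeberg's replacement method for multilinear polynomials, as in [14]. The main task is to make the error independent of $N$ and of the dependence between links. Fix an even $r\le2J$, and write $\rho=\rho_r$ and $s_u=\|\Sigma_u\|_r$.

*(a) Covariances.* For $u$ in group $i$, both $n_i\Sigma_u$ and $\Sigma-n_i\Sigma_u$ are positive semidefinite. Expand the $r$th entrywise power of their sum. By the Schur product theorem, each term has a nonnegative sum of entries, so $\|n_i\Sigma_u\|_r\le\|\Sigma\|_r$. Hence
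$$s_u\le\rho^2/K,\qquad\sum_us_u\le m\rho^2.$$

*(b) Higher moments.* Let $T_{u,h}=\mathbb E\xi_u^{\otimes h}$ for $h=2,3,4$. Take independent copies $\xi_u^{(1)},\dots,\xi_u^{(r)}$, and set $Y=\operatorname{avg}_\ell\prod_a\xi^{(a)}_{u\ell}$. Since $r$ is even, $\|T_{u,h}\|_r^r=\mathbb EY^h$. Since $|Y|\le K^{-r}$, it follows that $\|T_{u,h}\|_r\le K^{2-h}s_u$.

Let $\xi'_u\sim\mathcal N(0,\Sigma_u)$ be independent of each other and of the data. The third moment array of $\xi'_u$ is zero, and its fourth has norm at most $3s_u^2\le3K^{-2}s_u$. Thus, whichever of $\xi_u$ and $\xi'_u$ is used for each subject,
$$\|T_{u,h}\|_r\le3K^{2-h}s_u,\qquad\sum_u\|T_{u,h}\|_r\le3m\rho^h.\tag{A.7}$$
The second bound uses $K\rho\ge1$.

*(c) Replacement.* Consider $Q_r$ with any subset of the $\xi_v$ replaced by $\xi'_v$. Let $D_u$ be the sum of its terms with $u\in I$. Expand $\mathbb ED_u^4$ over sets $I_1,\dots,I_4$ containing $u$ and over indices $\ell_1,\dots,\ell_4$.

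A term vanishes unless each subject $v$ in the union of the sets belongs to $h_v\ge2$ of them. Its expectation is then a product of entries of the arrays $T_{v,h_v}$, and each $\ell_a$ occurs in exactly $r$ factors. Finner's inequality bounds the average over the indices by $\prod_v\|T_{v,h_v}\|_r$.

We have $h_u=4$ and $\sum_vh_v=4r$, and the number of membership patterns is bounded in terms of $r$. Summing over the subjects $v\ne u$ with (A.7) gives the first bound below. The same argument with two sets gives the second:
$$\mathbb ED_u^4\le CK^{-2}s_u\rho^{4r-4},\qquad\mathbb ED_u^2\le Cs_u\rho^{2r-2}.$$
By Cauchy–Schwarz, $\mathbb E|D_u|^3\le CK^{-1}s_u\rho^{3r-3}$.

Now replace the subjects one at a time, simultaneously for $r=2,\dots,2J$. Each $D_u$ is linear in the vector being replaced, with coefficients independent of that vector. The Taylor terms of $\Phi$ up to order two therefore have equal expectations. The total remainder is at most $CL\sum_r(K\rho_r)^{-1}\le CL/(K\delta)$.

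*(d) Repeated subjects.* Let $Q'_r$ be the fully replaced polynomial, and take $Z=\sum_u\xi'_u$. By (A.1),
$$G_r=\sum_{|\nu|=r}\frac{r!}{\nu!}\operatorname{avg}_\ell\prod_u(\xi'_{u\ell})^{\diamond\nu_u}.$$
The terms are orthogonal. By (A.1) and Hölder's inequality, the term $\nu$ has second moment at most $C\prod_us_u^{\nu_u}$.

The terms with all $\nu_u\le1$ are those of $Q'_r$, up to the factors $c_I=1+O(1/K)$. The others have total second moment at most $C(\sum_us_u^2)(\sum_us_u)^{r-2}$. By (a), $\mathbb E(G_r-Q'_r)^2\le C\rho^{2r}/K$. This adds an error $CLK^{-1/2}\le CL(K\delta)^{-1/2}$, and the lemma follows. ∎

We also need anticoncentration. For $x\ge t_r$ we have $\|G_r-x\|_{L^2}\ge c(x+\rho_r^r)$, so Carbery–Wright gives
$$\mathbb P\bigl(|G_r-x|\le\eta(x+\rho_r^r)\bigr)\le C\eta^{1/r}.\tag{A.8}$$

#### A1.3- Proof of ii): the upper bound

Let $\delta=C_1(\varepsilon_J+1/K)$ with $C_1$ large. If $\delta>1$, there are no alternatives and nothing to prove. Otherwise $K\ge C_1$. Choose $\beta'\in(\beta,1)$ with $\beta'\gamma_J<\alpha$, and reject with probability $\beta'$ on the event (2.1).

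*Level.* Take a smooth $\psi$ with $\mathbf 1_{[0,\infty)}\le\psi\le\mathbf 1_{(-\eta,\infty)}$. Apply the lemma to $\Phi(x)=\prod_r\psi(x_r-t_r/\rho_r^r)$, and then use (A.8). Under $\mathrm H_0$, the event (2.1) has probability at most
$$\mathbb P(G_2>0,\dots,G_{2J}>0)+C\eta^{1/(2J)}+C_\eta(K\delta)^{-1/2}.$$
The first term is at most $\gamma_J$ by Definition 2. Choosing $\eta$ small and then $C_1$ large makes the test valid.

*Power.* Under an alternative, put $\Lambda_r=\mathbb EQ_r=\operatorname{avg}_\ell\Delta_\ell^r$ for even $r$. Jensen's inequality gives $\Lambda_r\ge\delta^r/\binom m2\ge2t_r$. The terms of (A.6) are orthogonal and $\sum_u\mathbb E\xi_{u\ell}^2\le1/K$, so
$$\operatorname{Var}Q_{r,\ell}\le C\sum_{s=1}^r\Delta_\ell^{2r-2s}K^{-s}\le C\bigl(\Delta_\ell^{2r-2}K^{-1}+K^{-r}\bigr).$$
Summands belonging to different links are independent, and $\max_\ell\Delta_\ell^r\le CN\Lambda_r$. Therefore
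$$\frac{\operatorname{Var}Q_r}{\Lambda_r^2}\le\frac C{K(N\Lambda_r)^{2/r}}+\frac C{NK^r\Lambda_r^2}\le\frac C{K\delta^2N^{2/r}}+\frac C{(K\delta^2N^{1/r})^r}.\tag{A.9}$$
Since $K\delta^2N^{1/(2J)}\ge C_1^2$, this is as small as we wish for every even $r\le2J$. By Chebyshev's inequality, (2.1) holds with probability at least $\beta/\beta'$ when $C_1$ is large. ∎

### A2- Proof of Theorem 2

#### A2.1- Proof of i): $\gamma_1=1/2$

The function $F_1$ is convex and has mean zero. Kwapień [15] proved that the median of a convex function of a Gaussian vector is at most its mean. Hence $\mathbb P(F_1>0)\le1/2$. The choice $F_1=\sum_{i\le D}(g_i^2-1)$ approaches $1/2$ as $D\to\infty$, by the central limit theorem. ∎

#### A2.2- Proof of ii): a construction in two dimensions

Fix $j$. Let $h=H_{2j}/H_{2j}(0)$, and let $z$ be its smallest positive zero. The function $h$ is even, and it is strictly decreasing on $[0,z]$ by the interlacing of Hermite zeros. Since $h''(0)=-2j$, the inverse squares of its $j$ positive zeros sum to $j$. Thus $z\le1$.

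The function $\psi(x)=h(x)e^{-x^2/4}$ solves
$$\psi''+(2j+\tfrac12-x^2/4)\psi=0.$$
Sturm comparison with a cosine gives $z\ge\pi/\sqrt{8j+2}$.

Next compare $u(t)=-\psi(z+t)$ with $v(t)=\psi(z-t)$. They have the same initial data, $v>0$ on $(0,2z)$, and $(u'v-uv')'=zt\,uv$. So $u/v$ is nondecreasing from $1$ on this interval, and
$$-h(z+t)\ge h(z-t)\ge0\qquad(0\le t\le2z).\tag{A.10}$$

Let $0\le a<z<b<2z$. By (A.10), $h(b+a)\le-h(2z-a-b)<0$. If $b-a\ge z$, then $h(b-a)\le0$, again by (A.10). Otherwise $|2z-a-b|<b-a<z$, so $h(b-a)<h(2z-a-b)$. In both cases,
$$h(b+a)+h(b-a)<0.\tag{A.11}$$

The sign of $H_{2j}(0)$ is $(-1)^j$. For even $j$, take $F_j=H_{2j}(g_1)$. For odd $j$, take
$$F_j=H_{2j}\bigl(zg_2+\sqrt{1-z^2}\,g_1\bigr)+H_{2j}\bigl(zg_2-\sqrt{1-z^2}\,g_1\bigr).$$
These functions are admissible in Definition 2 and even in each coordinate. Each is positive when $|g_1|<z$ and $1<|g_2|<2$, by the definition of $z$ for even $j$ and by (A.11) for odd $j$. With $x=\pi/\sqrt{8J+2}$, we obtain
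$$\gamma_J\ge\mathbb P(1<|g_2|<2)\,\mathbb P(|g_1|<x)\ge0.2718\,\sqrt{2/\pi}\;x\,(1-x^2/6).$$

For $J=14$, the right side exceeds $0.0628>1/16$. For $J\ge2$, we have $x\ge\pi/(3\sqrt J)$ and $1-x^2/6>0.908$, so it exceeds $1/(5\sqrt J)$. The case $J=1$ follows from i). ∎

#### A2.3- Proof of iii): infinitely many steps

We adapt the classical test-function proof, based on Picone's identity, that a high eigenfunction cannot stay positive on a fixed domain. All constants below are independent of the dimension $D$.

The case $J=0$ follows from i). Let $J\ge1$, and suppose $\gamma_{J'}=\gamma_J$ for some $J'>J$. For $0<\eta<\gamma_J/2$, choose admissible $F_1,\dots,F_{J'}$ that are all positive with probability at least $\gamma_J-\eta$. Normalize them so that $\mathbb EF_j^2=1$.

Each $F_j$ satisfies $\Delta F_j-\langle g,\nabla F_j\rangle=-2jF_j$, so $\mathbb E|\nabla F_j|^2=2j$. Put $F=F_{J'}$ and $w=\min(1,F_1^+,\dots,F_J^+)$. Then
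$$\mathbb E|\nabla w|^2\le J(J+1),\qquad\mathbb P(w>0,\ F\le0)\le\eta.$$
Since $\mathbb P(w>0)\ge\gamma_J/2$, Carbery–Wright gives $\mathbb Ew^2\ge c_J>0$, where $c_J$ depends only on $J$.

For $\epsilon>0$, let $\phi=w^2/(F^++\epsilon)$. Gaussian integration by parts gives
$$2J'\,\mathbb E(F\phi)=\mathbb E\langle\nabla F,\nabla\phi\rangle.$$
On $\{F>0\}$, the integrand on the right is
$$\frac{2w\langle\nabla F,\nabla w\rangle}{F+\epsilon}-\frac{w^2|\nabla F|^2}{(F+\epsilon)^2}\le|\nabla w|^2.$$
On $\{F\le0\}$, it is at most $2\epsilon^{-1}\mathbf 1_{w>0}|\nabla F||\nabla w|$. By Hölder's inequality and hypercontractivity, the right side is at most $J(J+1)+C_{J'}\sqrt\eta/\epsilon$.

For the left side, $F\phi\ge w^2/2$ on $\{F\ge\epsilon\}$ and $F\phi\ge0$ on $\{0<F<\epsilon\}$. Carbery–Wright and Cauchy–Schwarz give
$$\mathbb E(F\phi)\ge\tfrac12\bigl(c_J-\eta-C_{J'}\epsilon^{1/(2J')}\bigr)-\sqrt\eta/\epsilon.$$
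Let $\eta\to0$ and then $\epsilon\to0$. We obtain $J'c_J\le J(J+1)$. Hence $\gamma_{J'}<\gamma_J$ for all sufficiently large $J'$. ∎

### A3- Proof of Theorem 3

Let $\delta=C_1(\varepsilon_1+1/K)$. As before, we may assume $\delta\le1$. Compute $Q_2$ on the first parts and on the second parts, obtaining i.i.d. statistics $Q^{(1)}$ and $Q^{(2)}$. For a small $\eta\in(0,1)$, reject when
$$Q^{(1)}\ge t_2\qquad\text{and}\qquad|Q^{(2)}-Q^{(1)}|\le\eta\,Q^{(1)}.$$

Under $\mathrm H_0$, condition on $Q^{(1)}=x\ge t_2$. Apply the lemma to the second parts with $J=1$. Take $\Phi$ with values in $[0,1]$, equal to one on $[(1-\eta)x/\rho_2^2,(1+\eta)x/\rho_2^2]$ and to zero outside the $\eta$-neighbourhood of this interval. Its derivatives can be bounded in terms of $\eta$ alone. Together with (A.8), this gives
$$\mathbb P\bigl(|Q^{(2)}-x|\le\eta x\bigr)\le C\sqrt\eta+C_\eta(K\delta)^{-1/2},$$
uniformly in $x\ge t_2$. Choosing $\eta$ small and then $C_1$ large makes the test valid.

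Under an alternative, (A.9) with $r=2$ shows that, for large $C_1$, both statistics lie within $\eta\Lambda_2/3$ of $\Lambda_2\ge2t_2$ with probability at least $\beta$. On that event the test rejects. ∎
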